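\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\alg}{A(DP)$^2$SGD\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{One Effective Delay: A Short Convergence Proof for\\ Asynchronous Decentralized SGD with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous decentralized learning, workers compute gradients at models that are both out of date and different from one another. Xu, Zhang and Wang showed that \alg, which also adds Gaussian noise for privacy, nevertheless converges like SGD on smooth non-convex problems. Their argument rests on three lemmas of Lian \emph{et al.} and on three coupled conditions on the learning rate. We give a short, self-contained proof of their convergence theorem. Staleness and disagreement are treated as a single error, which the triangle inequality bounds in terms of one effective delay. The resulting theorem has one learning-rate condition, implied by the original three. Its bound is the original one with the coefficient of the data heterogeneity lowered from $6$ to $2$.
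\end{abstract}

\section{Introduction}
Distributed training lets $K$ workers fit a common model while each keeps its own data. If worker $k$ has data distribution $\mathcal D_k$ and makes each update with probability $p_k$, the problem being solved is
\begin{equation}\label{eq:problem}
\min_{\w\in\mathbb R^d}F(\w):=\sum_{k=1}^Kp_kF_k(\w),\qquad F_k(\w):=\E_{\xi\sim\mathcal D_k}f(\w;\xi).
\end{equation}
The ADPSGD algorithm of Lian \emph{et al.}~\cite{lian18} addresses \eqref{eq:problem} with neither a server nor a global clock. Xu, Zhang and Wang~\cite{xu} added Gaussian noise to its gradients and called the result \alg. Their main convergence result \cite[Theorem~1]{xu} bounds the gradient of $F$ at the average of the local models.

Two errors separate this average from an SGD iterate. The first is staleness: a gradient is applied up to $\tau$ iterations after its model was read. The second is disagreement: the model that was read belongs to one worker, and gossip brings it toward the average only gradually. The existing proof estimates the squares of these errors separately. It imports Lemmas~5--7 of~\cite{lian18} to bound the local gradients, to expand the squared disagreement, and to sum that expansion over delayed times. Recombining the estimates produces three constants $C_1,C_2,C_3$, each with its own constraint.

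Our proof adds the two errors before squaring anything. The contributions are as follows.
\begin{itemize}
\item We bound the total error by a weighted sum of past gradient norms (Lemma~\ref{lem}). This takes one scalar recursion, with no products of random matrices, no cross terms and no restriction on the learning rate.
\item We combine this bound with the usual descent inequality and one application of Cauchy--Schwarz to obtain Theorem~\ref{thm}. It contains \cite[Theorem~1]{xu} and the noiseless version \cite[Theorem~1]{lian18}, with their constants and over their whole range of parameters. No lemma of either paper is used.
\item We show that the convention of those proofs, that delays do not react to the random draws, cannot simply be dropped (Proposition~\ref{prop:adaptive}).
\end{itemize}

\section{Related Work}
\subsection{SGD with Inexact Views}
Treating an asynchronous method as SGD with gradients taken at perturbed points is the approach of Mania \emph{et al.}~\cite{mania}. Stich and Karimireddy~\cite{stich} handle delays, compression and local steps through a common delay-like parameter. Nadiradze \emph{et al.}~\cite{elastic} work directly with the distance between a worker's view and the global model, as we do. Their criterion asks for a uniform bound on that distance, whereas here it scales with the past gradients. We pay for it with the negative squared-gradient term of the descent inequality, a device taken from Lian \emph{et al.}~\cite{lian15,lian18}. Our use of row and column sums is the argument behind the classical Schur test.

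\subsection{Asynchronous Decentralized Learning}
The closest works are \cite{lian18,xu}, to which the statement is due. Bounding disagreement by a geometric sum of gradient norms goes back at least to Nedi\'c and Ozdaglar~\cite{nedic}. Koloskova \emph{et al.}~\cite{koloskova} use a recursion for the squared Frobenius norm of the disagreement to analyze random gossip without staleness. In our notation that norm contracts under a spectral gap for $\E[\A_t\A_t^\top]$. The hypothesis in \cite{lian18,xu} concerns $\E[\A_t^\top\A_t]$ and allows non-symmetric matrices, so we run the recursion on test vectors instead.

Even \emph{et al.}~\cite{even} use virtual iterates to obtain rates under weaker mixing assumptions, with better dependence on the network size and the delays. Their delays are determined by each worker's previous activation, and their rates are stated up to constants. Bornstein \emph{et al.}~\cite{swift} and Zhou and Pu~\cite{zhou} study different updates, in which only the active worker changes its model. These results do not state the explicit inequality of~\cite{xu}, which is our target.

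\section{\alg Algorithm}
We recall the algorithm of~\cite{xu}. Let $\W^t=[\w_1^t,\dots,\w_K^t]\in\mathbb R^{d\times K}$ hold the local models, all equal to $\w^0$ at $t=0$. Given a learning rate $\eta>0$, a batch size $B$ and a noise level $\sigma\ge0$, iteration $t$ has three steps.
\begin{itemize}
\item \textbf{Sample.} Draw a worker $k^t$ with law $(p_k)$, a doubly stochastic matrix $\A_t$, and a batch $\xi^t=(\xi^{t,1},\dots,\xi^{t,B})$ from $\mathcal D_{k^t}$. Independently draw $\mathbf n^t\sim\mathcal N(0,\sigma^2\mathbf I)$.
\item \textbf{Compute.} With the stale models $\hat\w_k^t:=\w_k^{t-\tau_t}$, form the normalized noisy gradient
\[
g_t:=\frac1B\Big(\sum_{i=1}^B\nabla f(\hat\w_{k^t}^t;\xi^{t,i})+\mathbf n^t\Big).
\]
\item \textbf{Average and update.} With $\mathbf e_k$ the $k$-th coordinate vector of $\mathbb R^K$, set
\begin{equation}\label{eq:update}
\W^{t+1}=\W^t\A_t-\eta B\,g_t\,\mathbf e_{k^t}^\top .
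\end{equation}
\end{itemize}
Since $\A_t\one=\one$, the average model $\theta^t:=\W^t\one/K$ satisfies
\begin{equation}\label{eq:average}
\theta^{t+1}=\theta^t-\alpha g_t,\qquad\alpha:=\eta B/K .
\end{equation}

\section{Theoretical Analysis}
This section states the results, and the appendices prove them. The privacy accounting in \cite[Theorem~2]{xu} is a separate statement, which we neither use nor revisit.

\subsection{Utility Guarantee}
The hypotheses are those of~\cite{xu}.

\begin{assum}[Stochastic gradients]\label{as:grad}
For all $\w$ and $k$:
\begin{itemize}
\item[1)] (Unbiasedness). $\E_{\xi\sim\mathcal D_k}\nabla f(\w;\xi)=\nabla F_k(\w)$.
\item[2)] (Variance). $\E_{\xi\sim\mathcal D_k}\|\nabla f(\w;\xi)-\nabla F_k(\w)\|^2\le\varsigma^2$ and $\sum_lp_l\|\nabla F_l(\w)-\nabla F(\w)\|^2\le\upsilon^2$.
\end{itemize}
\end{assum}
A batch may consist of independent samples or be drawn uniformly without replacement. Either way, the sum of its gradients has variance at most $B\varsigma^2$.

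\begin{assum}[Asynchronous updates]\label{as:async}
For all $t$:
\begin{itemize}
\item[1)] (Spectral gap). The second largest eigenvalue of $\E[\A_t^\top\A_t]$ is at most a constant $\rho\in[0,1)$. This is vacuous if $K=1$.
\item[2)] (Independence). The tuple $(k^t,\A_t,\xi^t,\mathbf n^t)$ is independent of the earlier tuples. The matrix $\A_t$ may depend on $k^t$.
\item[3)] (Staleness). The delay $\tau_t$ is a given integer with $0\le\tau_t\le\min\{t,\tau\}$, for a fixed integer $\tau$.
\end{itemize}
\end{assum}

Staleness and gossip enter our result only through the \emph{effective delay}
\[
\Lambda:=\max\Big\{1,\ \tau+\frac{K-1}{1-\sqrt\rho}\Big\}.
\]

\begin{theorem}\label{thm}
Let every $\nabla F_k$ be $L$-Lipschitz, where $L>0$, and let $F^*:=\inf F>-\infty$. Suppose that Assumptions~\ref{as:grad} and~\ref{as:async} hold and that
\begin{equation}\label{eq:step}
\frac{\eta BL}{K}\,\Lambda(\Lambda+1)\le1 .
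\end{equation}
Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2\le\frac{2(F(\w^0)-F^*)K}{\eta TB}+\frac{2\eta L}{BK}\big(\varsigma^2B+2\upsilon^2B^2+d\sigma^2\big).
\end{equation}
Moreover, \eqref{eq:step} holds whenever $C_1>0$, $C_2\ge0$ and $C_3\le1$, where
\begin{align*}
\bar\rho&:=\frac{K-1}K\Big(\frac1{1-\rho}+\frac{2\sqrt\rho}{(1-\sqrt\rho)^2}\Big),\qquad
C_1:=1-24\eta^2B^2L^2\Big(\tau\frac{K-1}K+\bar\rho\Big),\\
C_2&:=\frac{\eta B}{2K}-\frac{\eta^2B^2L}{K^2}-\frac{2\eta^3B^3L^2\tau^2}{K^3}\\
&\qquad-\Big(\frac{\eta BL^2}K+\frac{6\eta^2B^2L^3}{K^2}+\frac{12\eta^3B^3L^4\tau^2}{K^3}\Big)\frac{4\eta^2B^2\big(\tau\frac{K-1}K+\bar\rho\big)}{C_1},\\
C_3&:=\frac12+\frac{\eta BL\tau^2}K+\Big(6\eta^2B^2L^2+\eta KBL+\frac{12\eta^3B^3L^3\tau^2}K\Big)\frac{2\bar\rho}{C_1}.
\end{align*}
\end{theorem}

Theorem~1 of~\cite{xu} assumes these three conditions and concludes \eqref{eq:main} with $6\upsilon^2$ in place of $2\upsilon^2$, so it follows at once. The constants $C_1,C_2,C_3$ appear here only for this comparison. Substituting a learning rate into \eqref{eq:step} and \eqref{eq:main} gives the usual rate.

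\begin{prop}\label{prop:rate}
In the setting of Theorem~\ref{thm}, if $\eta=K/(B\sqrt T)$ and $T\ge L^2\Lambda^2(\Lambda+1)^2$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2\le\frac{2(F(\w^0)-F^*)+2L(\varsigma^2/B+2\upsilon^2+d\sigma^2/B^2)}{\sqrt T}.
\]
\end{prop}
This threshold grows like $\tau^4$, as in \cite[Corollary~2]{lian18}. We do not claim the $\tau^2$ threshold printed in \cite[Proposition~1]{xu}; at this learning rate, $C_3\le1$ already forces $T\ge4L^2\tau^4$.

\subsection{Delay Model}
The proof in~\cite{xu} treats $\tau_t$ as non-random, moving it outside expectations, and Assumption~\ref{as:async} makes this explicit. Random delays that are independent of all the draws are covered by conditioning on them. Some restriction of this kind is necessary.

\begin{prop}\label{prop:adaptive}
If $\tau_t\le\tau$ may depend on $\mathbf n^0,\dots,\mathbf n^{t-1}$, then \eqref{eq:main} can fail even though $\upsilon=0$, $C_1>0$, $C_2\ge0$, $C_3\le1$ and all other hypotheses hold.
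\end{prop}

\section{Conclusion}
The convergence theorem for \alg follows from the descent inequality for SGD and one linear estimate on the distance between the model a worker reads and the current average. In that estimate, gossip acts as $(K-1)/(1-\sqrt\rho)$ additional iterations of delay.

\section*{Broader Impact Statement}
This work makes the utility guarantee of an existing private training method easier to verify. It leaves the method unchanged and makes no new privacy claim.

\appendix
\section{Proof of Theorem~\ref{thm}}
Write $\rms X:=(\E\|X\|^2)^{1/2}$ and
\[
a:=\alpha L,\qquad S:=\varsigma^2/B+d\sigma^2/B^2+2\upsilon^2 .
\]
Condition \eqref{eq:step} reads $a\Lambda(\Lambda+1)\le1$, and it gives $a\le1/2$. All second moments below are finite by induction on $t$, because each $\nabla F_k$ grows at most linearly.

\begin{proof}[Proof of \eqref{eq:main}]
Given the past, $g_t$ has mean $m_t:=\sum_kp_k\nabla F_k(\hat\w_k^t)$. Let $\varepsilon_k^t:=\nabla F_k(\hat\w_k^t)-\nabla F_k(\theta^t)$ be the gradient error of worker $k$, with average $\bar\varepsilon^t:=\sum_kp_k\varepsilon_k^t=m_t-\nabla F(\theta^t)$. Put
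\[
M_t:=\E\|m_t\|^2,\qquad D_t:=\E\sum_kp_k\|\varepsilon_k^t\|^2,\qquad\beta_t:=\E\|\bar\varepsilon^t\|^2\le D_t .
\]
In the decomposition
\[
\nabla F_k(\hat\w_k^t)-m_t=\big(\nabla F_k(\theta^t)-\nabla F(\theta^t)\big)+\big(\varepsilon_k^t-\bar\varepsilon^t\big),
\]
taken at $k=k^t$, the two terms have second moments at most $\upsilon^2$ and $D_t-\beta_t$. The batch and the Gaussian noise add a variance of at most $\varsigma^2/B+d\sigma^2/B^2$. Hence
\begin{equation}\label{eq:moment}
\E\|g_t\|^2\le M_t+S+2(D_t-\beta_t).
\end{equation}
Apply the $L$-smoothness of $F$ to \eqref{eq:average}, and use $2\langle\nabla F(\theta^t),m_t\rangle=\|\nabla F(\theta^t)\|^2+\|m_t\|^2-\|\bar\varepsilon^t\|^2$. With \eqref{eq:moment} and $a\le1/2$, this gives
\begin{align}
\frac2\alpha\,\E\big[F(\theta^{t+1})-F(\theta^t)\big]+\E\|\nabla F(\theta^t)\|^2
&\le-M_t+\beta_t+a\,\E\|g_t\|^2\notag\\
&\le aS+D_t-\tfrac12M_t.\label{eq:descent}
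\end{align}

It remains to compare $D:=\sum_{t<T}D_t$ with $M:=\sum_{t<T}M_t$. Lemma~\ref{lem} below provides weights $b_{tj}\ge0$, with row sums at most $\Lambda$ and column sums at most $\Lambda(\Lambda+1)/2\le1/(2a)$, such that $\rms{\varepsilon_k^t}\le L\rms{\hat\w_k^t-\theta^t}\le a\sum_{j<t}b_{tj}\rms{g_j}$ for every $k$. By Cauchy--Schwarz and \eqref{eq:moment},
\[
D_t\le a^2\Lambda\sum_{j<t}b_{tj}\,(S+M_j+2D_j).
\]
Sum over $t<T$, using the row sums for $S$ and the column sums for the other terms:
\[
D\le a^2\Lambda^2ST+\tfrac12a\Lambda M+a\Lambda D .
\]
Since $1-a\Lambda\ge a\Lambda^2$ and $\Lambda\ge1$, we get $D\le aST+M/2$. Summing \eqref{eq:descent} therefore yields
\[
\sum_{t<T}\E\|\nabla F(\theta^t)\|^2\le\frac2\alpha\big(F(\w^0)-F^*\big)+2aST,
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof that the three conditions imply \eqref{eq:step}]
Let $r:=\sqrt\rho$ and $x:=(K-1)/(1-r)$. From $\frac1{1-\rho}\ge1$ and $1+\frac{2r}{(1-r)^2}\ge\frac1{(1-r)^2}$ we get $K^2\bar\rho\ge\frac{K(K-1)}{(1-r)^2}\ge x(x+1)$. As $0<C_1\le1$, we have $1\ge C_3\ge\frac12+a\tau^2+2aK^2\bar\rho$, and so
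\[
a\big(2\tau^2+4x(x+1)\big)\le1 .
\]
If $K\ge2$, then $x\ge1$ and $\Lambda(\Lambda+1)\le(\tau+x+\frac12)^2\le2\tau^2+2(x+\frac12)^2\le2\tau^2+4x(x+1)$. If $K=1$ and $\tau\ge1$, then $\Lambda(\Lambda+1)=\tau(\tau+1)\le2\tau^2$. If $K=1$ and $\tau=0$, then $\Lambda=1$, and \eqref{eq:step} is the condition $C_2=\alpha(\frac12-a)\ge0$.
\end{proof}

\section{Proof of Lemma~\ref{lem}}
\begin{lemma}\label{lem}
There are non-random weights $b_{tj}\ge0$, $0\le j<t$, with $\sum_jb_{tj}\le\Lambda$ for each $t$ and $\sum_tb_{tj}\le\Lambda(\Lambda+1)/2$ for each $j$, such that for all $k$ and $t$,
\[
\rms{\hat\w_k^t-\theta^t}\le\alpha\sum_{j<t}b_{tj}\rms{g_j}.
\]
\end{lemma}

\begin{proof}
Let $r:=\sqrt\rho$, with $0^0=1$. The vectors $\mathbf q_k:=\mathbf e_k-\one/K$ are orthogonal to $\one$ and have length $\ell:=\sqrt{(K-1)/K}$. Let $u_s\ge0$ be the least constant such that
\[
\rms{\W^sv}\le u_s\|v\|\qquad\text{for every non-random }v\perp\one .
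\]
The initial models agree, so $u_0=0$.

Fix $v\perp\one$. Since $\A_s$ is doubly stochastic, $\A_sv\perp\one$, and $\one$ is a top eigenvector of $\E[\A_s^\top\A_s]$. Thus $\rms{\A_sv}\le r\|v\|$. As $\A_s$ is independent of $\W^s$, conditioning on $\A_s$ gives $\rms{\W^s\A_sv}\le ru_s\|v\|$. Also $|v_k|=|\langle v,\mathbf q_k\rangle|\le\ell\|v\|$ for every $k$. By \eqref{eq:update}, $\W^{s+1}v=\W^s\A_sv-\alpha Kv_{k^s}g_s$, so the triangle inequality yields
\[
u_{s+1}\le ru_s+\alpha K\ell\,\rms{g_s}.
\]
Now take $s=t-\tau_t$. By \eqref{eq:average}, $\hat\w_k^t-\theta^t=\W^s\mathbf q_k+\alpha\sum_{j=s}^{t-1}g_j$, and $\rms{\W^s\mathbf q_k}\le\ell u_s$. Unrolling the recursion and using $K\ell^2=K-1$ proves the stated inequality with
\[
b_{tj}:=\begin{cases}1,&t-\tau_t\le j<t,\\ (K-1)\,r^{\,t-\tau_t-1-j},&0\le j<t-\tau_t.\end{cases}
\]

Each row sums to at most $\tau+\frac{K-1}{1-r}\le\Lambda$. In column $j$, the $\tau$ entries with $t\le j+\tau$ are at most $K$, and the later ones are at most $(K-1)r^{t-\tau-1-j}$. Since $\tau+K-1\le\Lambda$, the column sum is at most
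\[
K\tau+\frac{K-1}{1-r}\le\Lambda+\tau(K-1)\le\Lambda+\binom{\tau+K-1}2\le\frac{\Lambda(\Lambda+1)}2.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:adaptive}}
This example plays no part in the proof of Theorem~\ref{thm}.

\begin{proof}
Take $d=B=L=\sigma=1$, $p_1=1$, $\A_t=\one\one^\top/K$, $\rho=0$, $\tau=K$, $c=1/K$, $\eta=c/16$ and $\w^0=0$. Let every loss equal the function $F$ with $F(0)=0$ and $F'(w)=\max\{-c,\min\{w,c\}\}$. Then $\varsigma=\upsilon=0$, and the right side of \eqref{eq:main} is $c^2/8$. As $K\to\infty$ we have $C_1\to1$, $C_2/\alpha\to1/2$ and $C_3\to11/16$, so the three conditions hold for large $K$.

Set $\tau_t=0$ for $t<K$. For $t\ge K$, let $i$ maximize $\mathbf n^j$ over the window $t-K\le j<t$, and set $\tau_t=t-i-1$. Then $\hat\w_1^t=\theta^i-\eta g_i$. Since $|g_j-\mathbf n^j|\le c$,
\[
\theta^t-\hat\w_1^t=\eta\Big(g_i-\frac1K\sum_{j=i}^{t-1}g_j\Big)\ge\frac c{16}\Big(\max_j\mathbf n^j-\frac1K\sum_j|\mathbf n^j|-2c\Big),
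\]
where the last maximum and sum range over the window. The last bracket has a law independent of $t$ and tends to infinity in probability as $K\to\infty$. Fix $K$ so large that it exceeds $32$ with probability at least $15/16$. On that event, $\theta^t\le c$ implies $F'(\hat\w_1^t)=-c$. With $\pi_t:=\Pr[\theta^t>c]$, it follows that $\E g_t\le-c+2c(\pi_t+\frac1{16})$ for $t\ge K$.

Suppose that \eqref{eq:main} held for all large $T$. Then $\sum_{t<T}\pi_t\le T/8$ for these $T$, and \eqref{eq:average} gives $\E\theta^T\ge\frac58\alpha cT-O(1)$. On the other hand, $\theta^T\le\alpha cT+\alpha|\sum_{t<T}\mathbf n^t|$, so $\E\theta^T\le c+\alpha cT\pi_T+\alpha\sqrt T$. Hence $\liminf_T\pi_T\ge5/8$, which contradicts $\sum_{t<T}\pi_t\le T/8$.
\end{proof}

\end{document}
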